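# A Short Proof That Maximum Margin Algorithms with Boolean Kernels Do Not Learn DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

Khardon and Servedio (2005) proved that, for any $t(n)=\omega(1)$, the maximum margin algorithm over monotone conjunctions of length at most $k$ fails to PAC learn $t(n)$-term DNF, however $k$ is chosen. We give a short, self-contained proof with the same target function, distribution, error bound and failure probability. The proof rests on one geometric observation: when examples are nearly orthogonal in feature space, a new point gets the label of the class whose convex hull is nearer the origin.

The same observation simplifies and strengthens their lower bound for the uniform distribution. With $m$ examples, failure occurs as soon as $k\ge 5\log m$, whereas the earlier bound required $k=\omega(\sqrt n\log^{3/2}n)$.

**Keywords:** PAC learning, kernel methods, DNF, convex hulls

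## 1. Introduction

A Support Vector Machine (Boser et al., 1992) maps its examples into a feature space and outputs the separating hyperplane of largest margin. It needs only inner products of feature vectors, so it can use exponentially many features whenever a kernel computes these products quickly. One such kernel is $K_k$, whose features are the monotone conjunctions of at most $k$ of the $n$ input bits (see Khardon et al., 2002).

### 1.1 Why Do SVMs Fail to Learn DNF?

A monotone DNF with terms of length at most $k$ is a linear threshold function of these features, which makes the $K_k$ maximum margin algorithm a candidate for learning DNF. The main theorem of Khardon and Servedio (2005, Theorem 14) rules it out. They give one DNF and one distribution on which every $k$ fails: small values cannot express the target, and large values overfit.

Most of their work goes into the overfitting, and we show that it has a simple cause. Under their distribution the convex hull of the negative examples contains the origin, while the hull of the positive examples is far from it. A new example is nearly orthogonal to the positive hull, and so it lands on the negative side of the hyperplane.

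### 1.2 Discussion of the Proof and Previous Work

The only earlier proof of the theorem that we know is the original one. It constructs an auxiliary separator, estimates its margin, and deduces a lower bound on the threshold of the optimal separator. It then bounds the optimal weights on a new example by Cauchy–Schwarz. With $\rho_k(s)=\sum_{i=1}^k\binom si$, this leaves the inequality
$$\rho_k(.99n^{2/3})>2m\sqrt{\rho_k(1.01n^{1/3})\,\rho_k(1.01n^{2/3})}+m\rho_k(1.01n^{1/3}),$$
which an appendix verifies in five separate ranges of $k$. The uniform distribution requires a further analysis of binomial order statistics and a second appendix.

From Khardon and Servedio we keep the hard instances, the treatment of small $k$, and the observation that typical examples have large weights and small overlaps. We replace the rest. The optimal hyperplane bisects the shortest segment between the two convex hulls (see Bennett and Bredensteiner, 2000). The endpoints of that segment are averages of examples, so their inner products are bounded directly by kernel values. No auxiliary separator or margin estimate is needed. What remains is the inequality $\rho_k(a)>4m\rho_k(b)$ for $a/b=\Theta(n^{1/3})$, and one application of AM–GM proves it for all $k=\omega(1)$.

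The underlying phenomenon has been seen in other settings. Schölkopf et al. (2002) discuss the poor performance of kernels whose Gram matrices have large diagonals. Hall et al. (2005) and Nakayama et al. (2017) show that a linear SVM in high dimension can assign almost all new points to one class, chosen by comparing variance divided by sample size. Nakayama (2026) treats outliers through sums of reciprocal squared lengths, like those in our Section 4. These last three papers prove limit theorems under moment conditions. We do not use their results, but Lemma 2 can be viewed as a deterministic counterpart for nonnegative features.

### 1.3 Our Results

All statements concern samples of size $m=n^{\Theta(1)}$ and sufficiently large $n$. The first is the main theorem of Khardon and Servedio.

**Result 1:** Let $t=t(n)\le n$ tend to infinity. There are a monotone DNF with $O(t^{1/3})$ terms and $t$ relevant variables, and a distribution, for which the following holds with probability $1-2^{-n^{\Omega(1)}}$. For all $k\in\{1,\dots,n\}$ simultaneously, the $K_k$ maximum margin hypothesis has error greater than $\frac1{4\cdot 2^t}$.

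It follows that no rule for choosing $k$ from the data, such as structural risk minimization, can succeed. Two companion results of theirs follow from the same lemmas.

**Result 2:** For the target $x_1$ there is a distribution under which any $k=\omega(1)$ gives error at least $\frac12-2^{-n^{\Omega(1)}}$, with probability $1-2^{-n^{\Omega(1)}}$.

**Result 3:** Under the uniform distribution, every $K_k$ hypothesis with $k<\lfloor(t/4)^{1/3}\rfloor$ has error at least $2^{-t}$ on the DNF of Result 1.

(Their introduction states Result 3 for $k<t$. The range above is the one their proof covers, and the one we claim.) The last result improves their Theorem 27, which has $k=\omega(\sqrt n\log^{3/2}n)$ and probability $0.028$.

**Result 4:** For the target $x_1$ under the uniform distribution, any $k\ge5\log m$ gives error at least $\frac12-2^{-\Omega(n)}$, with probability at least $0.48$.

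## 2. Preliminaries

Boolean functions take the values $1$ (true) and $-1$ (false). We set $\operatorname{sign}(0)=1$ and take logarithms to base 2. The *weight* $|x|$ of $x\in\{0,1\}^n$ is its number of ones, and $\|\cdot\|$ is the Euclidean norm.

For $1\le k\le n$, the vector $\phi_k(x)$ has one coordinate $\prod_{i\in T}x_i$ for each $T\subseteq\{1,\dots,n\}$ with $1\le|T|\le k$. Counting the sets $T$ on which both $x$ and $y$ are all ones gives
$$K_k(x,y)=\phi_k(x)\cdot\phi_k(y)=\rho_k(x\cdot y),\qquad\text{where }\rho_k(s)=\sum_{i=1}^k\binom si .$$
The function $\rho_k$ is increasing, feature vectors are nonnegative, and $\phi_k(0^n)=0$.

The learner receives a sample $S$ of $m=n^{\Theta(1)}$ independent examples labeled by a target $f$. Its hypothesis is $h(z)=\operatorname{sign}(W\cdot\phi_k(z)-\theta)$, where the unit vector $W$ and the number $\theta$ maximize the *margin*
$$\min_{x\in S}f(x)\,(W\cdot\phi_k(x)-\theta).$$
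The sample is *separable* if a positive margin is possible. If it is not, our bounds hold for any choice of $W$ and $\theta$. If all examples have the same label, $h$ is the constant function with that label; Remark 12 shows that this convention is inessential. The *error* of $h$ is $\Pr[h(z)\ne f(z)]$ for a new example $z$.

Suppose that $S$ contains both labels. Let $C_+$ and $C_-$ be the convex hulls of the feature vectors of its positive and negative examples. Let $p\in C_+$ and $q\in C_-$ minimize $\|p-q\|$, and put
$$\delta_+=\min_{u\in C_+}\|u\|^2,\qquad \delta_-=\min_{u\in C_-}\|u\|^2 .$$
The following description of $h$ is standard (Bennett and Bredensteiner, 2000).

**Lemma 1** *If $p\ne q$, then $S$ is separable and the maximum margin hyperplane is the perpendicular bisector of the segment from $q$ to $p$, with $p$ on the positive side.*

**Proof** If $(W,\theta)$ has margin $\gamma$, then averaging over examples gives $W\cdot p-\theta\ge\gamma$ and $\theta-W\cdot q\ge\gamma$. Hence $2\gamma\le W\cdot(p-q)\le\|p-q\|$. Equality throughout forces $W=(p-q)/\|p-q\|$ and $\theta=W\cdot(p+q)/2$.

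This choice does attain margin $\|p-q\|/2$. Since $p$ is the point of the convex set $C_+$ nearest to $q$, every $u\in C_+$ satisfies $(u-p)\cdot(p-q)\ge0$, so $W\cdot u-\theta\ge\|p-q\|/2$. The argument for $C_-$ is symmetric. ■

The next lemma is the geometric core of the paper. It says that the hull nearer the origin determines the label.

**Lemma 2** *Let $z\in\{0,1\}^n$. Suppose that $K_k(x,y)\le\beta$ whenever $x$ is a positive example of $S$ and $y$ is either a negative example of $S$ or $z$. If $\delta_+>\delta_-+4\beta$, then $S$ is separable and $h(z)=-1$. The same holds with the two labels exchanged.*

**Proof** Write $v=\phi_k(z)$. All the vectors involved are nonnegative, and averaging gives $p\cdot q\le\beta$ and $p\cdot v\le\beta$. Choose $q_0\in C_-$ with $\|q_0\|^2=\delta_-$. Then
$$\|p-q\|^2\le\|p-q_0\|^2\le\|p\|^2+\delta_-,$$
and expanding the left side gives $\|q\|^2\le\delta_-+2\beta$. Therefore
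$$\|v-p\|^2-\|v-q\|^2\ \ge\ \|p\|^2-\|q\|^2-2p\cdot v\ \ge\ \delta_+-\delta_--4\beta\ >\ 0 .$$
So $p\ne q$, and $v$ is nearer to $q$ than to $p$. Now apply Lemma 1. ■

We need just one estimate on $\rho_k$.

**Lemma 3** *For integers $a\ge b\ge1$ we have $\rho_k(a)\ge(a/b)^{\min(k,b)/2}\,\rho_k(b)$.*

**Proof** Put $j=\min(k,b)$ and $w_i=\binom bi/\rho_k(b)$ for $1\le i\le j$, so that $\sum_i w_i=1$. For $i<j/2$ we have $w_{j-i}\ge w_i$, because $i\le j-i\le b-i$. Pairing each such $i$ with $j-i$ shows that $\sum_i(i-j/2)w_i\ge0$. Since $\binom ai\ge(a/b)^i\binom bi$, the weighted AM–GM inequality gives
$$\frac{\rho_k(a)}{\rho_k(b)}\ \ge\ \sum_{i=1}^jw_i(a/b)^i\ \ge\ (a/b)^{\sum_i iw_i}\ \ge\ (a/b)^{j/2}.\qquad■$$

Finally, we use the Chernoff bound in the following form (see Kearns and Vazirani, 1994).

**Fact 1** *A binomial random variable $X$ with mean $\mu$ satisfies $\Pr[|X-\mu|>\gamma\mu]\le2e^{-\gamma^2\mu/3}$ for $0\le\gamma\le1$.*

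## 3. Distribution-Free Non-Learnability

Let $t=t(n)\le n$ tend to infinity, and put $\ell=\lfloor(t/4)^{1/3}\rfloor$. Partition $\{1,\dots,t\}$ into blocks $B_1,\dots,B_\ell$, each of size at least $4\ell^2$, and let
$$f(x)=\bigvee_{i=1}^{\ell}\ \bigwedge_{j\in B_i}x_j. \tag{1}$$
Let $\mathcal D'$ be the product distribution in which the first $t$ bits are uniform and each remaining bit is 1 with probability $n^{-1/3}$. Let $\mathcal D$ be the equal mixture of $\mathcal D'$ and the point mass at $0^n$. For $t=4\ell^3$ this is exactly the instance of Khardon and Servedio.

Small $k$ is handled by the degree bound of Minsky and Papert (1968). We include their symmetrization argument for completeness.

**Theorem 4** *If a real polynomial $Q$ of degree at most $k$ satisfies $\operatorname{sign}Q=f$ on $\{0,1\}^t$, then $k\ge\ell$.*

**Proof** We may take $Q$ to be multilinear and, after adding a small positive constant, nonzero on the cube. For $s\in\{0,\dots,2\ell\}$, choose $x$ by placing exactly $(s-2i+1)^2$ zeros uniformly at random in block $B_i$, independently for each $i$. Let $g(s)=\mathbf E[Q(x)]$.

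In a block of size $w$ with $r$ random zeros, $j$ given bits are all 1 with probability $\prod_{u=0}^{j-1}\frac{w-r-u}{w-u}$, a polynomial of degree $j$ in $r$. Hence $g$ is a polynomial in $s$ of degree at most $2k$. For odd $s$ some block has no zero, so $g(s)>0$. For even $s$ every block has a zero, so $g(s)<0$. Thus $g$ changes sign $2\ell$ times, and $k\ge\ell$. ■

**Lemma 5** *If $k<\ell$, every $K_k$ hypothesis has error at least $2^{-t}$ on $f$ under the uniform distribution, and at least $2^{-t}/2$ under $\mathcal D$.*

**Proof** Fix the last $n-t$ bits arbitrarily. By Theorem 4 the hypothesis errs on at least one of the $2^t$ settings of the other bits. Its error is therefore at least $2^{-t}$ under both the uniform distribution and $\mathcal D'$. ■

For large $k$ the form of the target plays no role, so we list only the properties that we use.

**Definition 6** *A target $f$ and a distribution $\mathcal D$ form a* sparse instance *if, for some $t\le n^{1/3}$:*

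- *$f$ depends only on the first $t$ bits, $f(0^n)=-1$, and $\Pr_{\mathcal D}[f=1]>0$;*
- *$\mathcal D$ is a mixture of the point mass at $0^n$, with weight at least $1/4$, and a product distribution $\mathcal D'$ in which each of the last $n-t$ bits is 1 with probability $n^{-1/3}$.*

For the rest of this section, $a=\lceil n^{2/3}/2\rceil$ and $b=\lfloor4n^{1/3}\rfloor$.

**Definition 7** *A sample is* $\mathcal D$-typical *if it contains $0^n$, each positive example $x$ has $a\le|x|\le2n^{2/3}$, and $x\cdot y\le b$ for each positive example $x$ and negative example $y$.*

**Lemma 8** *In a sparse instance, $S$ is $\mathcal D$-typical with probability $1-2^{-n^{\Omega(1)}}$. Given such an $S$, draw $z$ from $\mathcal D$ conditioned on $f(z)=1$. With probability $1-2^{-n^{\Omega(1)}}$, every positive example $x$ of $S$ has $x\cdot z\le b$.*

**Proof** The sample misses $0^n$ with probability at most $(3/4)^m$. Positive examples come from $\mathcal D'$, under which the weight is within $t$ of a binomial variable with mean $(1-o(1))n^{2/3}$. Fact 1 and a union bound give the condition on weights.

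Now fix $x$ with $a\le|x|\le2n^{2/3}$, and draw $y$ from $\mathcal D'$. The number of common ones among the last $n-t$ bits is binomial, with mean between $n^{1/3}/3$ and $2n^{1/3}$, and is independent of $f(y)$. By Fact 1 it exceeds $3n^{1/3}$ with probability $2^{-\Omega(n^{1/3})}$. The first $t$ bits add at most $n^{1/3}$. So $x\cdot y>b$ has probability $2^{-\Omega(n^{1/3})}$, even conditioned on $f(y)$. Union bounds over the examples give the remaining claims. ■

**Lemma 9** *Consider a sparse instance, and let $k_0=\omega(1)$. With probability $1-2^{-n^{\Omega(1)}}$, for all $k\ge k_0$ the $K_k$ maximum margin hypothesis has error at least $(1-2^{-n^{\Omega(1)}})\Pr_{\mathcal D}[f=1]$.*

**Proof** Let $S$ be $\mathcal D$-typical; this event does not depend on $k$. If $S$ has no positive example, then $h\equiv-1$ and we are done.

Otherwise, $\delta_-=0$ because $0^n\in S$. A point of $C_+$ is a convex combination $\sum_i\lambda_i\phi_k(x^i)$ of at most $m$ nonnegative vectors, each of squared norm at least $\rho_k(a)$. Its squared norm is thus at least $\rho_k(a)\sum_i\lambda_i^2\ge\rho_k(a)/m$. With $\beta=\rho_k(b)$, Lemma 3 gives
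$$\frac{\delta_+}{\beta}\ \ge\ \frac{\rho_k(a)}{m\,\rho_k(b)}\ \ge\ \frac1m\left(\frac{n^{1/3}}8\right)^{\min(k_0,b)/2}=\ n^{\omega(1)}\ >\ 4 .$$
By Lemma 2, $h(z)=-1$ whenever $x\cdot z\le b$ for all positive examples $x$ of $S$. By Lemma 8, this covers all but a $2^{-n^{\Omega(1)}}$ fraction of the probability of the event $f(z)=1$. ■

Result 1 now follows.

**Theorem 10** *Let $f$ be the DNF in Equation (1), and let $\mathcal D$ be the distribution defined after it. With probability $1-2^{-n^{\Omega(1)}}$, for all $1\le k\le n$ the $K_k$ maximum margin hypothesis has error greater than $\frac1{4\cdot2^t}$.*

**Proof** We have $\Pr_{\mathcal D}[f=1]\ge2^{-t}/2$. If $t\le n^{1/3}$, the instance is sparse. Apply Lemma 5 for $k<\ell$, and Lemma 9 with $k_0=\ell$ for $k\ge\ell$.

If $t>n^{1/3}$, the sample contains a positive example with probability at most $m\ell2^{-4\ell^2}=2^{-n^{\Omega(1)}}$. When it contains none, $h\equiv-1$ and the error is $\Pr_{\mathcal D}[f=1]$. ■

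For Result 2 we also use the original distribution. It outputs $0^n$ with probability $1/4$. Otherwise it draws independent bits, with $x_1=1$ with probability $2/3$ and each other bit equal to 1 with probability $n^{-1/3}$. With the target $x_1$ this is a sparse instance in which $\Pr[f=1]=1/2$, so Lemma 9 gives:

**Theorem 11** *For this target and distribution and any $k=\omega(1)$, with probability $1-2^{-n^{\Omega(1)}}$ the $K_k$ maximum margin hypothesis has error at least $\frac12-2^{-n^{\Omega(1)}}$.*

**Remark 12** Khardon and Servedio write out their proof for $t=O(\log n)$ and assume that both labels occur in $S$. Result 1 also holds conditioned on that event. For $t\le n^{1/3}$, the proof of Lemma 8 still applies if one specified example is conditioned to be positive. Conditioning on the existence of a positive example therefore costs at most a factor $m$ in the failure bound, and a typical sample always contains a negative example. For larger $t$, use the instance with parameter $\lfloor n^{1/3}\rfloor$, which has no more terms or relevant variables and gives a larger error bound.

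## 4. Uniform Distribution

Lemma 5 already contains Result 3. For Result 4, let the target $f$ be $x_1$, let $x^1,\dots,x^m$ be drawn from the uniform distribution $\mathcal U$, and fix $k$. We can no longer expect either hull to contain the origin, but Lemma 2 only needs $\delta_+$ and $\delta_-$ to differ enough. The randomness in a single label will provide this difference.

In this section, $a=\lceil0.49n\rceil$, $b=\lfloor0.26n\rfloor$ and $\beta=\rho_k(b)$. For a sample that does not contain $0^n$, put
$$d_i=\rho_k(|x^i|),\qquad d=\min_id_i,\qquad \sigma_\pm=\sum_{i:\,f(x^i)=\pm1}\frac1{d_i}.$$

**Definition 13** *A sample is* $\mathcal U$-typical *if both labels occur, all weights lie in $[0.49n,0.51n]$, and $x^i\cdot x^j\le b$ for all $i\ne j$. It is* unbalanced *if $|\sigma_+-\sigma_-|\ge1/d$.*

### 4.1 The Probability of Obtaining Unbalanced Samples

**Lemma 14** *With probability at least $0.48$, the sample is $\mathcal U$-typical and unbalanced.*

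**Proof** By Fact 1 and a union bound, it is $\mathcal U$-typical with probability $1-o(1)$.

Now condition only on the weights, and suppose that they lie in $[0.49n,0.51n]$. This fixes every $d_i$. The labels remain independent, and $x^i$ is positive with probability $|x^i|/n\in[0.49,0.51]$. Choose $i$ with $d_i=d$, and reveal all the other labels. Then $\sigma_+-\sigma_-=c+f(x^i)/d$ for a fixed number $c$. At least one of $|c+1/d|$ and $|c-1/d|$ is at least $1/d$, so the sample is unbalanced with conditional probability at least $0.49$. Both properties therefore hold with probability at least $0.49-o(1)$. ■

### 4.2 Lower Bound for Large $k$

**Lemma 15** *If $S$ is $\mathcal U$-typical and unbalanced, then $|\delta_+-\delta_-|\ge\rho_k(a)/m^2-\beta$.*

**Proof** For convex coefficients $\lambda_i$ on the examples of one class,
$$\sum_i\lambda_i^2d_i\ \le\ \Big\|\sum_i\lambda_i\phi_k(x^i)\Big\|^2\ \le\ \sum_i\lambda_i^2d_i+\beta .$$
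By Cauchy–Schwarz the minimum of $\sum_i\lambda_i^2d_i$ is $1/\sigma_\pm$, attained when $\lambda_i$ is proportional to $1/d_i$. Hence $1/\sigma_\pm\le\delta_\pm\le1/\sigma_\pm+\beta$. Since $\sigma_\pm\le m/d$,
$$|\delta_+-\delta_-|+\beta\ \ge\ \frac{|\sigma_+-\sigma_-|}{\sigma_+\sigma_-}\ \ge\ \frac d{m^2}\ \ge\ \frac{\rho_k(a)}{m^2}.\qquad■$$

**Theorem 16** *Let $5\log m\le k\le n$. With probability at least $0.48$, the $K_k$ maximum margin hypothesis for the target $x_1$ under the uniform distribution has error at least $\frac12-2^{-\Omega(n)}$.*

**Proof** Let $S$ be as in Lemma 14. Since $a/b\ge49/26>2^{0.9}$ and $\min(k,b)\ge5\log m$, Lemma 3 gives $\rho_k(a)\ge m^{2.25}\beta>5m^2\beta$. By Lemma 15, $|\delta_+-\delta_-|>4\beta$. Lemma 2 now shows that $h$ takes the same value at every $z$ with $x^i\cdot z\le b$ for all $i$.

For uniform $z$, each $x^i\cdot z$ is binomial with mean between $0.245n$ and $0.255n$. By Fact 1 and a union bound, $h$ is constant outside a set of probability $2^{-\Omega(n)}$. A constant function has error $1/2$, and the theorem follows. ■

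**Remark 17** All the results also hold for the polynomial kernel $(x\cdot y)^k$, which Khardon and Servedio treat by modifying their proofs. Here the same proofs apply, with $\phi_k(x)=x^{\otimes k}$ and $\rho_k(s)=s^k$. These features are nonnegative, vanish at $0^n$ and have degree at most $k$, and Lemma 3 is immediate.

## 5. Conclusions and Future Work

Overfitting in both settings comes down to comparing the distances from the origin to two convex hulls. In the distribution-free construction one of these distances is zero. Under the uniform distribution, the label of a lightest example separates them with constant probability.

Khardon and Servedio ask whether the algorithm learns $x_1$ under the uniform distribution when $k=\Theta(\log n)$. Theorem 16 shows that samples of size $n^{\Omega(1)}\le m\le2^{k/5}$ do not suffice. It says nothing about larger polynomial samples, where the many small inner products may together outweigh the difference between the hulls. That case is not settled here.
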